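\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[most]{tcolorbox}

\newtcolorbox{findingbox}{colback=blue!5,colframe=blue!60!black,boxrule=0.8pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mask}{\mathbf{M}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Understanding Bell-Shaped Time Sampling by Flipping Masks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bell-shaped time sampling trains a masked diffusion model mostly on sequences that are about half masked. Hong et al.\ proved that every such sampler is strictly less likely than the uniform one to produce $k$ consecutive masks or $k$ consecutive non-masks. Their proof extracts coefficients from a bivariate generating function and compares them through log-concavity. We give a one-page proof of the full theorem that needs no enumeration. It rests on one observation: when masks are the rarer symbol, flipping all bits on one side of a mask cannot raise the probability of avoiding long runs. This follows by induction on the length. Applying it once on each side of a position determines the sign of that position's contribution to the derivative in the masking rate.
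\end{abstract}

\section{Introduction}

A masked diffusion model (MDM) learns to recover tokens that have been hidden at random~\cite{sahoo,shi}. In the usual setup, one draws a time $t$ uniformly from $[0,1]$ and masks each of $L$ positions independently with probability $t$. Hong et al.~\cite{hong} reported that concentrating $t$ near $1/2$ speeds up training by a factor of up to about four. They attribute the gain to the locality of language, which makes long masked or unmasked stretches wasteful. Their main theoretical result~\cite[Proposition~4.4]{hong} states that \textit{every bell-shaped time distribution makes such stretches strictly less likely}.

The difficult part is to show that the probability of having no long run increases with $t$ on $[0,1/2]$. The event is not monotone, since a new mask may break one long run or complete another. The original proof~\cite[Appendix~B.3]{hong} therefore counts the patterns with each given number of masks, and spends several pages comparing these counts. It is the only earlier proof of the full statement that we know. This motivates our question:

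\begin{center}
\textit{Can the theorem be proved without counting mask patterns?}
\end{center}

We first \textbf{explain why a mask helps at every single position} when $t\le 1/2$. Let $U$ and $V$ be the random patterns to the left and right of the position. Write $1$ for a mask, a bar for flipping every bit, and $e(\cdot)$ for the probability of having no long run. We show that
\begin{equation}\label{eq:chain}
e(U\,1\,V)\;\ge\; e(U\,1\,\bar V)\;\ge\; e(\bar U\,1\,\bar V)\;=\;e(U\,0\,V).
\end{equation}
The two inequalities are mirror images of one short lemma, and the equality is a symmetry.

We then \textbf{recover the theorem at full strength}. Summing Eq.~(\ref{eq:chain}) over positions gives the required monotonicity, and the closing integration of~\cite{hong}, which we include, finishes the proof. The inequality is strict and holds for all $2\le k\le L$ and all bell-shaped distributions, including asymmetric ones and those with atoms.

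\section{Background}
\subsection{Preliminaries}
We collect the notation here and discuss earlier work in Appendix~\ref{sec:related}.

\head{Notation.}
Fix integers $2\le k\le L$. A \emph{word} is a finite, possibly empty, string over $\{0,1\}$. Juxtaposition denotes concatenation, and $\bar w$ is obtained from $w$ by exchanging $0$ and $1$. A \emph{$t$-word} is a random word of fixed length whose letters are independent $\mathrm{Bernoulli}(t)$ variables. For a mask pattern $\Mask\in\{0,1\}^L$, we write $M^i$ for its $i$-th letter, and $\Mask^{<i}$ and $\Mask^{>i}$ for the parts before and after it.

\head{Efficient words.}
A word is \emph{efficient} if it has no $k$ consecutive equal letters. As in~\cite{hong}, $\mathcal E_k$ is the set of words of length $L$ that are not efficient. For a random word $W$, let
\[
e(W):=\Prob(W\text{ is efficient}).
\]
This quantity is unchanged if the whole of $W$ is flipped or reversed.

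\head{Efficiency as a function of time.}
Let $R(t):=e(\Mask)$, where $\Mask$ is a $t$-word of length $L$. Then $R$ is a polynomial. Since $\bar\Mask$ is a $(1-t)$-word, we have $R(t)=R(1-t)$.

\section{Why Balanced Masking Avoids Long Runs}
We study $R$ on $[0,1/2]$ by looking first at one side of a mask and then at both.

\subsection{Why Flipping One Side of a Mask Does Not Help}
Suppose that a word ends in a mask and is to be continued at random. The next lemma compares a continuation in which masks are rare with one in which they are common.

\begin{lemma}[One-sided flip]\label{lem:flip}
Let $0\le t\le 1/2$. For every $t$-word $V$ and every fixed word $w$ ending in $1$,
\[
e(wV)\ge e(w\bar V).
\]
\end{lemma}

The proof is in Appendix~\ref{sec:proof-flip}. The words $V$ and $\bar V$ are either both efficient or both inefficient, so they can differ only in what happens at the junction with $w$. This is decided by the first run of $V$. Removing that run leaves the same comparison for a shorter word.

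\subsection{Why a Mask Helps at Every Position}
Flipping both sides of a position has the same effect on efficiency as flipping only the position itself. Two uses of Lemma~\ref{lem:flip} therefore compare a mask with a non-mask.

\begin{proposition}\label{prop:site}
Let $0\le t\le 1/2$ and let $\Mask$ be a $t$-word of length $L$. Then
\begin{equation}\label{eq:russo}
R'(t)=\sum_{i=1}^{L}\Big(e(\Mask^{<i}\,1\,\Mask^{>i})-e(\Mask^{<i}\,0\,\Mask^{>i})\Big),
\end{equation}
and every summand is nonnegative.
\end{proposition}

The proof is in Appendix~\ref{sec:proof-site}. Eq.~(\ref{eq:russo}) is the classical Margulis--Russo formula~\cite{margulis,russo}, in its signed form for events that need not be monotone. Our contribution is the sign of the summands.

\begin{findingbox}
\textbf{Finding.} For $t\le 1/2$, forcing any one position to be masked gives at least as high a probability of an efficient pattern as forcing it to be unmasked.
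\end{findingbox}

\section{Recovering the Guarantee for Bell-Shaped Time Sampling}
We now let the time be random, and use the class of distributions introduced by Hong et al.

\begin{definition}[{\cite[Definition~4.1]{hong}}]\label{def:bell}
A probability distribution $\pi$ on $[0,1]$ is \emph{bell-shaped} if the function
\[
g(a):=\pi([a,1-a])-(1-2a)
\]
is nonnegative on $[0,1/2)$ and positive at some point of that interval.
\end{definition}

\begin{theorem}[{\cite[Proposition~4.4]{hong}}]\label{thm:main}
Let $2\le k\le L$ and let $\pi$ be bell-shaped. Given $t$, let the letters of $\Mask\in\{0,1\}^L$ be independent $\mathrm{Bernoulli}(t)$ variables. Then
\[
\Prob\big(\Mask\notin\mathcal E_k\mid t\sim\mathrm{Unif}([0,1])\big)
<
\Prob\big(\Mask\notin\mathcal E_k\mid t\sim\pi\big).
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof-main}. The right side exceeds the left by $\int_0^{1/2}R'(a)g(a)\,da$, where Proposition~\ref{prop:site} controls the first factor and Definition~\ref{def:bell} controls the second. Table~\ref{tab:compare} compares the two ways of obtaining the sign of $R'$.

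\begin{table}[ht]
\centering\small
\caption{Steps used to prove $R'\ge0$ on $[0,1/2]$. Both proofs then end with the same integration.}
\label{tab:compare}
\medskip
\begin{tabular}{p{0.52\linewidth}p{0.38\linewidth}}
\toprule
Hong et al.~\cite[Appendix~B.3]{hong} & This paper\\
\midrule
1. Condition on the number of masks. & 1. Prove the flip lemma by induction.\\
2. Derive a bivariate generating function. & 2. Apply it on both sides of a position.\\
3. Differentiate it and sign the numerator's coefficients. & 3. Sum over positions by the chain rule.\\
4. Control the remaining factor by log-concavity. & \\
5. Pair the terms of the resulting convolution. & \\
6. Differentiate a Bernstein expansion and pair its terms. & \\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The guarantee for bell-shaped time sampling follows from comparing a random continuation with its flip. This comparison replaces the generating function, the log-concavity argument and the passage through fixed mask counts. It also shows that each position separately contributes a nonnegative amount to $R'$ on $[0,1/2]$. Appendix~\ref{sec:limits} states what the argument does not cover.

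\appendix

\section{Related Work}\label{sec:related}

\noindent\textbf{Bell-shaped time sampling.}
The closest work is that of Hong et al.~\cite{hong}. Theorem~\ref{thm:main}, the monotonicity of $R$, and the integration over central intervals in Appendix~\ref{sec:proof-main} are all due to them. What we add is the route to monotonicity through Lemma~\ref{lem:flip} and Eq.~(\ref{eq:chain}). None of their lemmas is assumed.

\head{Runs in coin tossing.}
Splitting off the first run is a standard way to obtain recurrences for longest-run probabilities; see Schilling~\cite{schilling}. We use that decomposition to propagate an inequality. Freiberg, Heuberger and Prodinger~\cite{fhp} use the generating function of words without $k$ consecutive equal letters to compute the mean and variance of the waiting time for such a run.

\head{Extremality of uniform colorings.}
Fadnavis~\cite{shameful} proved that the probability that an i.i.d.\ coloring of a claw-free graph is proper is Schur-concave in the color distribution. For a path and two colors, this gives the monotonicity of $R$ when $k=2$. Symmetry between the colors is not enough for such a conclusion. In an example of Helleloid reported in~\cite{birthday}, the star with four leaves is properly colored with probability $t(1-t)^4+t^4(1-t)$, which is larger at $t=1/5$ than at $t=1/2$.

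\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:flip}}\label{sec:proof-flip}

\begin{proof}
We use induction on the length $n$ of $V$, for all $w$ at once. If $n=0$, or if $w$ is not efficient, the two sides are equal. Otherwise $w$ ends in exactly $k-r$ ones for some $r\ge1$. Then $wV$ is efficient if and only if $V$ is efficient and begins with fewer than $r$ ones. Likewise, $w\bar V$ is efficient if and only if $V$ is efficient and begins with fewer than $r$ zeros.

Let $p_j(c)$ be the probability that $V$ is efficient and begins with exactly $j$ copies of the letter $c$. Subtracting the excluded cases from $e(V)$ on each side gives
\[
e(wV)-e(w\bar V)=\sum_{r\le j\le n}\big(p_j(0)-p_j(1)\big).
\]
We check that every term is nonnegative. Terms with $j\ge k$ vanish, so let $1\le j<k$, and put $s:=1-t\ge t$. If $j=n$, the term is $s^n-t^n\ge0$. If $j<n$, let $V'$ consist of the last $n-j-1$ letters of $V$. Then
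\[
p_j(0)=s^j\,t\;e(1V')\;\ge\; t^j\,s\;e(1\overline{V'})=t^j\,s\;e(0V')=p_j(1),
\]
where the inequality uses $s^jt\ge t^js$ and the induction hypothesis with $w=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:site}}\label{sec:proof-site}

\begin{proof}
Give each letter $M^i$ its own parameter $t_i$. Then $e(\Mask)$ is affine in $t_i$, with slope $e(U1V)-e(U0V)$, where $U=\Mask^{<i}$ and $V=\Mask^{>i}$. The chain rule along $t_1=\dots=t_L=t$ gives Eq.~(\ref{eq:russo}).

At this point $U$ and $V$ are independent $t$-words, and
\[
e(U1V)\ge e(U1\bar V)\ge e(\bar U1\bar V)=e(U0V).
\]
For the first inequality, condition on $U$ and apply Lemma~\ref{lem:flip} with $w=U1$. For the second, condition on $V$ and apply the lemma to the reversed words: $w$ is the reversal of $1\bar V$, and the $t$-word is the reversal of $U$. The equality flips the whole word.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

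\begin{proof}
We have $R(0)=0$ because $k\le L$, and $R(1/2)>0$ because alternating words are efficient for $k\ge2$. Thus $R'$ is a nonzero polynomial. By Proposition~\ref{prop:site}, it is positive at all but finitely many points of $[0,1/2]$. By symmetry, for every $t\in[0,1]$,
\[
R(t)=R(\min\{t,1-t\})=\int_0^{1/2}R'(a)\,\mathbf 1\{a\le t\le 1-a\}\,da .
\]
Integrating in $t$ and exchanging the order of integration gives
\[
\int_{[0,1]}R(t)\,d\pi(t)-\int_0^1R(t)\,dt=\int_0^{1/2}R'(a)\,g(a)\,da,
\]
with $g$ as in Definition~\ref{def:bell}. The left side is the difference that we must show to be positive. By assumption, $g\ge0$ on $[0,1/2)$ and $g(a_0)>0$ for some $a_0<1/2$. Since $g(0)=0$, we have $a_0>0$. For $0\le a\le a_0$, the inclusion $[a_0,1-a_0]\subseteq[a,1-a]$ gives $g(a)\ge g(a_0)-2(a_0-a)$. Hence $g$ is positive on an interval of positive length ending at $a_0$, and the integral is strictly positive.
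\end{proof}

\section{Limitations}\label{sec:limits}
On the way to Theorem~\ref{thm:main}, Hong et al.\ show that a uniformly random pattern with exactly $n$ masks is efficient with a probability that is nondecreasing as $n$ approaches $L/2$. The theorem does not need this finer statement, and we bypass it without reproving it. Their Propositions~3.1 and~4.2, on optimal losses and their minimizers, are independent of the theorem and are not treated here. Finally, the theorem concerns only the distribution of mask patterns. The link between efficient patterns and faster training rests on the experiments of~\cite{hong}.

\end{document}
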